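\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,enumitem,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\def\ip#1#2{\left\langle #1, #2 \right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title[Cooperation in Linear-Quadratic Control]{Cooperation in Linear-Quadratic Control:\\ Core Allocations, Rigidity, and Universality}
\author{Claude}
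\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the controllers of a stable linear-quadratic system can share their joint savings in a stable way whatever the initial state is. We prove that this happens only when there is nothing to gain from cooperating: the core is nonempty at every initial state if and only if the agents act on the output through mutually orthogonal channels, and then the game is additive. Otherwise even the imputation set is empty at one of finitely many explicit states. The proof rests on a trace identity for Riccati equations, which also has a positive consequence. Every plant has an explicit covariance of initial states under which the squared $H_2$ norms of the agents' channels form a core allocation of the dual game. At a single initial state the situation is the opposite. We characterize exactly the set functions that occur as optimal costs, and we show that every positive strictly decreasing one occurs with one scalar input per agent and one scalar output.
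\end{abstract}

\maketitle

\section{Introduction}

When several agents solve one optimization problem together, they must agree on how to divide the gain. Since the linear production games of \citet{Owen75}, duality has been the main source of divisions that no coalition can improve upon. \citet{MP26} extend this approach to conic programs, and their framework includes games from linear-quadratic (LQ) control. In their activation game, a coalition $S$ operates its own controllers while the others are switched off. Its cost from the initial state $x$ is $x^\top P_Sx$, where $P_S$ solves a semidefinite program.

They obtain core allocations from dual prices for production and portfolio games, but not for control games. For the latter they point out, in their Remark 1, that concavity and hence balancedness can be obtained by imposing
\begin{equation}\label{eq:lmi}
P_S+P_T\succeq P_{S\cup T}+P_{S\cap T}\qquad\text{for all coalitions } S,T.
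\end{equation}
These inequalities do not involve $x$, so they would make cooperation stable at all initial states at once. This suggests the question of the present paper: \emph{which plants support stable cooperation at every initial state, and how does this compare with what can happen at one state?}

The same set functions, and their Kalman filtering duals, have been studied in actuator and sensor selection; see the survey by \citet{Ballotta26}. That literature contains counterexamples to diminishing returns \citep{Summers16,ZAS17,Olshevsky18}, approximate versions of this property \citep{CPR21}, and inapproximability results for adding and for removing devices \citep{YWRS21}. For static Gaussian measurements, \citet{CVC77} proved that subsets can be ranked in any order compatible with inclusion; see also \citet{VC80}. Games on the communication links of a control network are due to \citet{Maestre14}. We are not aware of an earlier core theorem valid for all stable plants, or of an exact description of their optimal costs.

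\subsection*{Contributions and Organization}

We answer both parts of the question.
\begin{enumerate}[label=(\roman*)]
\item \textbf{A core allocation.} For every plant there is an explicit covariance of initial states under which each coalition saves at least the sum of the squared $H_2$ norms of its channels, with equality for the grand coalition (Theorem~\ref{th:identity}). These norms therefore lie in the core of the dual game.
\item \textbf{Rigidity.} A Bondareva--Shapley inequality that holds at all initial states holds with equality (Theorem~\ref{th:rigid}). Hence the optimal matrices satisfy \eqref{eq:lmi}, or merely give a nonempty core at all states, only when the game is additive.
\item \textbf{Universality.} At one initial state, the only restrictions on a nonzero cost function are positivity, monotonicity, and one rule about ties (Theorem~\ref{th:char}). Every positive strictly decreasing function arises with scalar inputs and a scalar output (Theorem~\ref{th:scalar}).
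\end{enumerate}

Section~\ref{s:games} defines the games. Sections~\ref{s:random}, \ref{s:every}, and \ref{s:fixed} prove (i), (ii), and (iii), respectively. Section~\ref{s:end} concludes.

\section{Controller Activation Games}\label{s:games}

Let $N=\{1,\ldots,n\}$. A \emph{transferable utility} (TU) game is a function $v:2^N\to\R$ with $v(\emptyset)=0$. For $z\in\R^N$ we write $z(S)=\sum_{i\in S}z_i$. An \emph{imputation} is a vector $z$ with $z(N)=v(N)$ and $z_i\geq v(\{i\})$ for all $i$. It belongs to the \emph{core} if $z(S)\geq v(S)$ for all $S$.

Weights $\lambda_S\geq0$ are \emph{balanced} if $\sum_{S\ni i}\lambda_S=1$ for every $i$. The core is nonempty if and only if $\sum_S\lambda_Sv(S)\leq v(N)$ for all balanced weights \citep{Bondareva63,Shapley67}. Convex, that is, supermodular, games have a nonempty core \citep{Shapley71}.

\subsection*{Plants}
A \emph{plant} consists of a Hurwitz matrix $A\in\R^{d\times d}$, input matrices $B_i\in\R^{d\times r_i}$ for $i\in N$, and an output matrix $C\in\R^{p\times d}$. Put $Q=C^\top C$. The dynamics and the cost are
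\[
\dot x(t)=Ax(t)+\sum_{i\in N}B_iu_i(t),\quad x(0)=x,\qquad
J(x,u)=\int_0^\infty\Big(|Cx(t)|^2+\sum_{i\in N}|u_i(t)|^2\Big)dt,
\]
and the cost of a coalition is
\begin{equation}\tag{LQ}
\nu_x(S):=\min\{J(x,u): u\in L^2(0,\infty),\ u_i=0 \text{ for } i\notin S\}.
\end{equation}
This is the game of \citet[Example 2]{MP26} after rescaling each input. Their stabilizability assumption, applied to $S=\emptyset$, says that $A$ is Hurwitz. Conversely, every plant can be put in their format by diagonalizing $Q$, adding unobservable states if $d<n$, and distributing the state coordinates among the agents.

Write $B_S=[B_i]_{i\in S}$, $G_S=B_SB_S^\top=\sum_{i\in S}B_iB_i^\top$, and $\ip XY=\tr(X^\top Y)$. We use the following classical facts \citep{AM90}. One has $\nu_x(S)=x^\top P_Sx$, where $P_S$ is the solution of
\begin{equation}\label{eq:are}
A^\top P_S+P_SA+Q-P_SG_SP_S=0
\end{equation}
for which $A_S:=A-G_SP_S$ is Hurwitz. The optimal control is unique and equals $u_i(t)=-B_i^\top P_Se^{A_St}x$ for $i\in S$. Clearly $P_S\succeq P_T$ when $S\subseteq T$.

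Passing to the quotient by the unobservable subspace does not change the costs. In Sections~\ref{s:random} and \ref{s:every} we therefore assume that $(C,A)$ is observable, so that every $P_S$ is positive definite.

Since $\nu_x(\emptyset)\neq0$ in general, the cost must be normalized before one can speak of a core. There are two natural ways to do so, which are dual to each other.

\begin{definition}
The \emph{savings game} and the \emph{withdrawal game} at $x$ are
\[
v_x(S):=\nu_x(\emptyset)-\nu_x(S),\qquad w_x(S):=\nu_x(N\setminus S)-\nu_x(N).
\]
For $W\succeq0$, their expectations over a random initial state with $\E[xx^\top]=W$ are denoted by $v_W(S)=\ip W{P_\emptyset-P_S}$ and $w_W(S)=\ip W{P_{N\setminus S}-P_N}$.
\end{definition}

Thus $v_x(S)$ is what $S$ saves alone, and $w_x(S)$ is what is lost if $S$ leaves. Condition \eqref{eq:lmi} says exactly that $v_x$ is convex for every $x$.

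\begin{lemma}\label{l:idle}
If $S\subseteq T$ and $\nu_x(S)=\nu_x(T)$, then $B_{T\setminus S}^\top P_Se^{A_St}x=0$ for all $t\geq0$.
\end{lemma}

\begin{proof}
By uniqueness, $S$ and $T$ have the same optimal control, with trajectory $x(t)=e^{A_St}x$. The costs remaining after time $t$ then agree, so $x(t)^\top(P_S-P_T)x(t)=0$ and $P_Sx(t)=P_Tx(t)$. The agents in $T\setminus S$ apply the control $-B_{T\setminus S}^\top P_Tx(t)$, and this control is zero.
\end{proof}

\subsection*{Interaction}
Let $\T_i$ be the operator on $L^2(0,\infty)$ that maps $u_i$ to the output it produces from the zero state. Its transfer function is $H_i(s)=C(sI-A)^{-1}B_i$. With $y_x(t)=Ce^{At}x$,
\begin{equation}\label{eq:J}
J(x,u)=\Big\|y_x+\sum_i\T_iu_i\Big\|^2+\sum_i\|u_i\|^2 .
\end{equation}

\begin{definition}
Two distinct agents $i,j$ \emph{interact} if the ranges of $\T_i$ and $\T_j$ are not orthogonal, or equivalently if $H_i(\ii\omega)^*H_j(\ii\omega)\not\equiv0$. A coalition is \emph{isolated} if none of its members interacts with an outsider. The plant is \emph{decoupled} if no two agents interact.
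\end{definition}

The isolated coalitions are the unions of connected components of the interaction graph. By \eqref{eq:J}, the function $J(x,u)-J(x,0)$ separates over these components, so
\begin{equation}\label{eq:split}
v_x(S)=\sum_{K\text{ component}}v_x(S\cap K).
\end{equation}
Since $P_\emptyset=\int_0^\infty e^{A^\top t}Qe^{At}dt$, the integral kernel of $\T_i^*\T_j$ at $(t,s)$ is $B_i^\top P_\emptyset e^{A(t-s)}B_j$ for $t\geq s$, and $B_i^\top e^{A^\top(s-t)}P_\emptyset B_j$ for $t\leq s$. Hence $S$ is isolated if and only if, with $T=N\setminus S$,
\begin{equation}\label{eq:iso}
B_S^\top P_\emptyset e^{At}B_T=0\quad\text{and}\quad B_T^\top P_\emptyset e^{At}B_S=0\qquad\text{for all }t\geq0 .
\end{equation}

\section{Cooperation under a Random Initial State}\label{s:random}

Define
\[
W:=P_N^{-1}QP_N^{-1},\qquad z_i:=\ip{B_iB_i^\top}{P_\emptyset}=\int_0^\infty\|Ce^{At}B_i\|_F^2\,dt .
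\]
The number $z_i$ is the squared $H_2$ norm of $H_i$, so it does not depend on the other agents. We call the columns $x_1,\ldots,x_p$ of $P_N^{-1}C^\top$ the \emph{test states}. They satisfy $W=\sum_kx_kx_k^\top$, and therefore $v_W=\sum_kv_{x_k}$.

As in Owen's argument, we apply one multiplier obtained from the grand coalition to the problem of every coalition. Here the multiplier is $P_N^{-1}$.

\begin{theorem}\label{th:identity}
For every plant and every coalition $S$,
\begin{equation}\label{eq:identity}
v_W(S)-z(S)=\ip{G_{N\setminus S}}{P_\emptyset-P_S}+\ip{G_S}{P_S\big(P_N^{-1}-P_S^{-1}\big)P_S}.
\end{equation}
Consequently $v_W(S)\geq z(S)$, with equality if and only if $S$ is isolated. In particular, $v_W(N)=z(N)$.
\end{theorem}

\begin{proof}
Put $X=P_N^{-1}$, $E=P_\emptyset-P_S$, and $T=N\setminus S$. Multiplying \eqref{eq:are} for $N$ by $X$ on both sides, and subtracting \eqref{eq:are} for $S$ from \eqref{eq:are} for $\emptyset$, we get
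\[
W=G_N-AX-XA^\top,\qquad A^\top E+EA=-P_SG_SP_S .
\]
Therefore
\[
v_W(S)=\ip WE=\ip{G_N}E-\ip X{A^\top E+EA}=\ip{G_N}E+\ip{G_S}{P_SXP_S}.
\]
Subtracting $z(S)=\ip{G_S}E+\ip{G_S}{P_S}$ gives \eqref{eq:identity}. Both terms on its right-hand side are nonnegative because $P_\emptyset\succeq P_S\succeq P_N\succ0$. Both vanish when $S=N$.

If $S$ is isolated, then $v_W(S)+v_W(T)=v_W(N)=z(S)+z(T)$ by \eqref{eq:split}. This forces equality for both $S$ and $T$.

Conversely, suppose that both terms vanish. Then $(P_\emptyset-P_S)B_T=0$ and $(P_N^{-1}-P_S^{-1})P_SB_S=0$, that is,
\[
P_\emptyset B_T=P_SB_T,\qquad P_SB_S=P_NB_S .
\]
By the first relation, $\nu_x(\emptyset)=\nu_x(S)$ for $x\in\operatorname{Im}B_T$, so Lemma~\ref{l:idle} gives $B_S^\top P_\emptyset e^{At}B_T=0$. By the second, $\nu_x(S)=\nu_x(N)$ for $x\in\operatorname{Im}B_S$, so Lemma~\ref{l:idle} gives
\[
B_T^\top P_\emptyset e^{A_St}B_S=B_T^\top P_Se^{A_St}B_S=0 .
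\]
Thus $B_T^\top P_\emptyset$ vanishes on the reachable subspace of $(A_S,B_S)$. State feedback does not change that subspace, so $B_T^\top P_\emptyset e^{At}B_S=0$. This proves \eqref{eq:iso}.
\end{proof}

\begin{corollary}\label{c:core}
The vector $z$ belongs to the core of the withdrawal game $w_W$. If the interaction graph is connected, then $z(S)>w_W(S)$ for all $\emptyset\neq S\subsetneq N$, and the core has dimension $n-1$.
\end{corollary}

\begin{proof}
We have $z(S)-w_W(S)=v_W(N\setminus S)-z(N\setminus S)$, so Theorem~\ref{th:identity} applies.
\end{proof}

One Lyapunov equation suffices to compute $z$. If the output is scalar, then $w_W$ is the withdrawal game at the single state $P_N^{-1}C^\top$, and any two agents with nonzero transfer functions interact.

\begin{remark}
The inequality also holds in discrete time. Let $A$ be Schur stable and invertible, and let $(C,A)$ be observable. Then $P_S=Q+A^\top\Gamma_SA$, where $\Gamma_S=(P_S^{-1}+G_S)^{-1}$. Take
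\[
W=A^{-1}\Gamma_N^{-1}A^{-\top}-P_N^{-1},
\]
which is positive semidefinite because $P_N\succeq A^\top\Gamma_NA$. For $E=P_\emptyset-\Gamma_S$ we have $P_\emptyset-P_S=A^\top EA$ and $E-A^\top EA=P_S-\Gamma_S$. Together with $\ip{P_S^{-1}}{P_S-\Gamma_S}=\ip{G_S}{\Gamma_S}$, this gives
\[
v_W(S)-\ip{G_S}{P_\emptyset}=\ip{G_{N\setminus S}}{E}+\ip{P_N^{-1}-P_S^{-1}}{P_S-\Gamma_S}\geq0,
\]
with equality for $S=N$.
\end{remark}

\section{Cooperation at Every Initial State}\label{s:every}

We now return to the savings game and require stability at all initial states.

\begin{theorem}\label{th:rigid}
For any plant and any balanced weights $(\lambda_S)$, the following are equivalent.
\begin{enumerate}[label=\roman*)]
\item $\sum_S\lambda_Sv_x(S)\leq v_x(N)$ for every $x\in\R^d$.
\item This inequality holds at the test states $x_1,\ldots,x_p$.
\item Every coalition $S$ with $\lambda_S>0$ is isolated.
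\item $\sum_S\lambda_Sv_x(S)=v_x(N)$ for every $x\in\R^d$.
\end{enumerate}
\end{theorem}

\begin{proof}
The implications iv) $\Rightarrow$ i) $\Rightarrow$ ii) are immediate. Assume ii) and sum over the test states. Since $\sum_S\lambda_Sz(S)=z(N)=v_W(N)$, we obtain
\[
\sum_S\lambda_S\big(v_W(S)-z(S)\big)\leq0 .
\]
Theorem~\ref{th:identity} now gives iii). Under iii), each $S$ with $\lambda_S>0$ is a union of components, and each component is covered with total weight one. Then iv) follows from \eqref{eq:split}.
\end{proof}

\begin{corollary}\label{c:rigid}
The following are equivalent.
\begin{enumerate}[label=\roman*)]
\item The plant is decoupled.
\item The game $v_x$ is additive for every $x$.
\item The matrices $P_S$ satisfy \eqref{eq:lmi}.
\item The core of $v_x$ is nonempty for every $x$.
\item The game $v_x$ has an imputation at each test state.
\end{enumerate}
\end{corollary}

\begin{proof}
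Equation \eqref{eq:split} gives i) $\Rightarrow$ ii). Additive games are convex, convex games have a nonempty core, and core allocations are imputations. Hence ii) $\Rightarrow$ iii) $\Rightarrow$ iv) $\Rightarrow$ v). For v) $\Rightarrow$ i), apply Theorem~\ref{th:rigid} with weight one on each singleton.
\end{proof}

So, if two agents interact, Lyapunov matrices that satisfy \eqref{eq:lmi} cannot reproduce the optimal costs of all coalitions at all states.

The failure of stability can be quantified. Let $\Delta(x):=\sum_iv_x(\{i\})-v_x(N)$, so that $v_x$ has no imputation exactly when $\Delta(x)>0$. Put $H_S=[H_i]_{i\in S}$ and $\Phi_S(\omega)=I+H_S(\ii\omega)^*H_S(\ii\omega)$.

\begin{proposition}
Let $x$ be a centered Gaussian vector with covariance $W$. Then
\[
\E\,\Delta(x)\geq\frac1{2\pi}\int_{-\infty}^\infty\log\frac{\prod_{i\in N}\det\Phi_{\{i\}}(\omega)}{\det\Phi_N(\omega)}\,d\omega .
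\]
If the plant is not decoupled, then $v_x$ has no imputation with probability at least $1/60$.
\end{proposition}

\begin{proof}
With $D=P_S-P_N$ we have $P_S(P_N^{-1}-P_S^{-1})P_S=D+DP_N^{-1}D\succeq D$. Summing \eqref{eq:identity} over the singletons gives
\[
\E\,\Delta(x)\geq\sum_i\ip{G_{\{i\}}}{P_{\{i\}}}-\ip{G_N}{P_N}.
\]
Kalman's return difference identity \citep{AM90} yields
\[
\det\Phi_S(\omega)=|\det(\ii\omega I-A_S)|^2/|\det(\ii\omega I-A)|^2 .
\]
For $\alpha,\beta$ in the open left half-plane, the principal value of $\frac1{2\pi}\int\log(|\ii\omega-\alpha|^2/|\ii\omega-\beta|^2)\,d\omega$ is $\operatorname{Re}(\beta-\alpha)$. Hence $\frac1{2\pi}\int\log\det\Phi_S=\tr A-\tr A_S=\ip{G_S}{P_S}$, which proves the first claim.

If the plant is not decoupled, then $\E\Delta>0$ by Theorem~\ref{th:identity}. We finish with the usual fourth moment argument. The variable $Y=\Delta-\E\Delta$ has the form $\sum_k\tau_k(g_k^2-1)$, with independent standard normal $g_k$ and $\tau\neq0$. Thus $\E Y^2=2\sum\tau_k^2$ and $\E Y^4=48\sum\tau_k^4+3(\E Y^2)^2\leq15(\E Y^2)^2$. The Cauchy--Schwarz and H\"older inequalities give
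\[
\Pr(\Delta>0)\geq\Pr(Y>0)\geq\frac{(\E|Y|)^2}{4\,\E Y^2}\geq\frac{(\E Y^2)^2}{4\,\E Y^4}\geq\frac1{60}.\qedhere
\]
\end{proof}

Applied to the plant with agent set $S\cup T$, Theorem~\ref{th:rigid} shows that a single inequality in \eqref{eq:lmi} with $S\cap T=\emptyset$ can hold only as an equality. The next example shows that disjointness is needed. It also shows that balancedness in Corollary~\ref{c:core} cannot be improved to total balancedness, whatever covariance is chosen.

\begin{example}[Synergy at every state, given a third agent]\label{ex:three}
Let
\[
A=\begin{bmatrix}-1&1\\1&-3\end{bmatrix},\quad Q=\begin{bmatrix}3&-1\\-1&7\end{bmatrix},\quad
b_1=\begin{bmatrix}k\\-1\end{bmatrix},\quad b_2=\begin{bmatrix}1\\12\end{bmatrix},\quad b_3=\begin{bmatrix}1\\1\end{bmatrix},
\]
and take $B_1=\sqrt t\,b_1$, $B_2=\sqrt t\,b_2$, $B_3=b_3$. Then $P_{\{3\}}=I$ and $A_{\{3\}}=-\diag(a_1,a_2)$ with $(a_1,a_2)=(2,4)$. Define $\LL(Y)_{jl}=Y_{jl}/(a_j+a_l)$.

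Let $I+D$ be the stabilizing Riccati solution for $G=b_3b_3^\top+s_1b_1b_1^\top+s_2b_2b_2^\top$. By the implicit function theorem, $D$ is analytic in $(s_1,s_2)$ near the origin, and \eqref{eq:are} becomes
\[
D=-\LL\big(Db_3b_3^\top D+(I+D)(s_1b_1b_1^\top+s_2b_2b_2^\top)(I+D)\big).
\]
The linear part of $D$ is $-s_1E-s_2F$, where
\[
E=\LL(b_1b_1^\top)=\begin{bmatrix}k^2/4&-k/6\\-k/6&1/8\end{bmatrix},\qquad
F=\LL(b_2b_2^\top)=\begin{bmatrix}1/4&2\\2&18\end{bmatrix}.
\]
The coefficient of $s_1s_2$ is $\Theta=\LL(Y+Y^\top)$, where $Y=Fb_1b_1^\top+Eb_2b_2^\top-Eb_3b_3^\top F$. Multiplying out,
\[
Y=\begin{bmatrix}-k^2/16+O(k)&-2k^2+O(k)\\2k^2+O(k)&-2k/3+O(1)\end{bmatrix},\qquad
\Theta=\begin{bmatrix}-k^2/32+O(k)&O(k)\\O(k)&-k/6+O(1)\end{bmatrix}.
\]
Fix $k$ so large that $\Theta\prec0$. For small $t>0$,
\[
P_{\{1,2,3\}}+P_{\{3\}}-P_{\{1,3\}}-P_{\{2,3\}}=t^2\Theta+O(t^3)\prec0 .
\]
Hence $w_V(\{1\})+w_V(\{2\})>w_V(\{1,2\})$ for every nonzero $V\succeq0$.
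\end{example}

\section{Cooperation at a Fixed Initial State}\label{s:fixed}

The obstruction of Section~\ref{s:every} concerns several states at once. We now show that at one state almost any game can occur.

\subsection{Exact Characterization}

\begin{theorem}\label{th:char}
A nonzero function $\nu:2^N\to\R$ equals $\nu_x$ for some plant and some initial state if and only if it is positive, nonincreasing, and satisfies
\begin{equation}\label{eq:ties}
\nu(S\cap T)=\nu(S)\iff\nu(S\cup T)=\nu(S)\qquad\text{whenever }\nu(S)=\nu(T).
\end{equation}
In that case a plant with at most $n2^n+3$ states suffices.
\end{theorem}

Up to sign, these functions are the LP-type problems of \citet{SW92} in which every set has a unique basis. The partition into intervals used below is known in that theory \citep{BG11}.

Let $\nu$ satisfy the conditions of the theorem. By monotonicity and \eqref{eq:ties}, each $S$ has a largest superset $U(S)$ and a smallest subset $L(S)$ with the same value. If $S\subseteq T$ and $\nu(S)=\nu(T)$, then $U(S)=U(T)$ and $L(S)=L(T)$. Hence the intervals $[L(S),U(S)]$ partition $2^N$. We call them \emph{cells}, and write $a=[L_a,U_a]$ for a cell and $\nu_a$ for the value on it. It follows that
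\begin{equation}\label{eq:order}
a\neq b\ \text{ and }\ L_b\subseteq U_a\quad\Longrightarrow\quad\nu_b>\nu_a .
\end{equation}

Give agent $i$ one scalar input channel $(i,a)$ for each cell $a$ with $i\in L_a$. Let $\mathcal I$ be the set of channels, so $|\mathcal I|\leq n2^{n-1}$. In $\R^{\{0\}\cup\mathcal I}$ define
\[
u_a=\sum_{i\in L_a}e_{(i,a)},\qquad\eta_a=e_0+u_a ,
\]
and let $\Pi_a$ be the coordinate projection onto all channels of the agents in $U_a$. The vectors $\eta_a$ are linearly independent, since the $u_a$ have disjoint supports and only one of them is zero.

\begin{lemma}\label{l:KZ}
There are a symmetric matrix $K\succ0$ and a skew-symmetric matrix $Z$ such that, for every cell $a$,
\[
\Pi_aK\eta_a=0,\qquad\eta_a^\top K\eta_a=\nu_a,\qquad\Pi_aZ\eta_a=u_a .
\]
\end{lemma}

\begin{proof}
Let $\theta\in\{0,1\}$, and let $M$ be a matrix indexed by cells such that
\begin{equation}\label{eq:M}
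M_{ba}=M_{aa}-\theta|L_a|\qquad\text{whenever }a\neq b\text{ and }L_b\subseteq U_a .
\end{equation}
There are vectors $\zeta_a$ with $\Pi_a\zeta_a=\theta u_a$ and $\eta_b^\top\zeta_a=M_{ba}$ for all $b$. Indeed, set the coordinate $0$ of $\zeta_a$ equal to $M_{aa}-\theta|L_a|$. This settles all $b$ with $L_b\subseteq U_a$, including $b=a$. Every other $b$ has a channel $(i,b)$ with $i\notin U_a$. That coordinate of $\zeta_a$ is free and occurs only in the equation for $b$, so it can be used to satisfy that equation.

Let $Y$ and $\Xi$ have columns $\eta_a$ and $\zeta_a$, so that $Y^\top\Xi=M$. Put $Y^+=(Y^\top Y)^{-1}Y^\top$.

To construct $K$, take $\theta=0$ and $M=M^0+\delta M^1$. Here $M^0_{ab}=\min(\nu_a,\nu_b)$, while $M^1_{ab}=-1$ if $a\neq b$ and $\nu_a=\nu_b$, and $M^1_{ab}=0$ otherwise. Condition \eqref{eq:M} holds by \eqref{eq:order}. We have
\[
c^\top M^0c=\int_0^\infty\Big(\sum_{a:\,\nu_a>t}c_a\Big)^2dt .
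\]
So $M^0\succeq0$, and its kernel consists of the vectors that sum to zero on each level set of $(\nu_a)$. On this kernel $c^\top M^1c=|c|^2$. Thus $M\succ0$ for small $\delta>0$. The matrix
\[
K=\Xi M^{-1}\Xi^\top+I-YY^+
\]
satisfies $KY=\Xi$. It is positive definite, because $\xi^\top K\xi=0$ forces $\xi=Yc$ and $Mc=\Xi^\top Yc=0$.

To construct $Z$, take $\theta=1$. By \eqref{eq:order}, condition \eqref{eq:M} prescribes at most one of $M_{ab}$ and $M_{ba}$ for $a\neq b$, so it is met by some skew-symmetric $M$. With the corresponding $\Xi$, the matrix
\[
Z=\Xi Y^+-(\Xi Y^+)^\top+(Y^+)^\top M^\top Y^+
\]
is skew-symmetric and satisfies $ZY=\Xi$.
\end{proof}

The matrix $K$ realizes $\nu$ as a static least squares problem. The role of $Z$ is to cancel exactly the effect of the control penalty once dynamics are introduced.

\begin{proof}[Proof of Theorem~\ref{th:char}]
\emph{Necessity.} Monotonicity is clear. If $\nu_x(N)=0$, the optimal control is zero and $\nu_x\equiv0$. Now let $\nu_x(S)=\nu_x(T)$, and recall that $J(x,\cdot)$ is a strictly convex quadratic function.

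If $\nu_x(S\cap T)$ has the same value, the three coalitions share their optimal control. The gradient at this control vanishes in the coordinates of $S$ and of $T$, so the control is optimal for $S\cup T$. If instead $\nu_x(S\cup T)$ has the same value, the optimal control of $S\cup T$ is that of $S$ and that of $T$. It then uses only agents in $S\cap T$. This proves \eqref{eq:ties}.

\emph{Sufficiency.} Consider the system with states $\sigma\in\R$ and $f,g\in\R^{\{0\}\cup\mathcal I}$,
\[
\dot\sigma=-\sigma,\qquad\dot f=-f+\sigma e_0+u,\qquad\dot g=-g+f,\qquad\sigma(0)=1,\quad f(0)=g(0)=0 .
\]
The input $u$ has coordinate $0$ equal to zero, and each agent controls its own channels. An agent without channels has $B_i=0$. With $R=I-e_0e_0^\top$, let the running cost be
\[
\tfrac{16}7\big(f^\top Kf+g^\top Kg\big)+\varepsilon\big(4f^\top Rf+8f^\top Zg-8g^\top Rg+|u|^2\big).
\]
For small $\varepsilon>0$, the part depending on $(f,g)$ is positive definite. After rescaling $u$, this is a plant with $2|\mathcal I|+3$ states.

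Put $\varphi_j(t)=t^je^{-t}/j!$. The control $u=\varphi_0u_a$ produces $f=\varphi_1\eta_a$ and $g=\varphi_2\eta_a$. The squared $L^2$ norms of $\varphi_0,\varphi_1,\varphi_2$ are $\frac12,\frac14,\frac3{16}$, and $\eta_a^\top Z\eta_a=0$. The cost of this control is therefore
\[
\tfrac{16}7\big(\tfrac14+\tfrac3{16}\big)\nu_a+\varepsilon|L_a|\big(1-\tfrac32+\tfrac12\big)=\nu_a .
\]

We claim that it is optimal for $U_a$. Let $\HH$ denote causal convolution with $e^{-t}$. A variation $h$ of $u$ changes $f$ by $\HH h$ and $g$ by $\HH^2h$. Lemma~\ref{l:KZ} gives $\Pi_aK\eta_a=0$ and $\Pi_aR\eta_a=\Pi_aZ\eta_a=-\Pi_aZ^\top\eta_a=u_a$. Hence the projection by $\Pi_a$ of half the gradient of the cost is
\[
\varepsilon\big[4\HH^*(\varphi_1+\varphi_2)-4(\HH^*)^2(\varphi_1+2\varphi_2)+\varphi_0\big]u_a .
\]
From $\HH^*\varphi_j=\sum_{l=0}^j2^{l-j-1}\varphi_l$ we obtain
\[
4\HH^*(\varphi_1+\varphi_2)=2\varphi_2+3\varphi_1+\tfrac32\varphi_0,\qquad
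4(\HH^*)^2(\varphi_1+2\varphi_2)=2\varphi_2+3\varphi_1+\tfrac52\varphi_0 .
\]
The bracket vanishes, and convexity proves the claim. The control uses only agents in $L_a$, so it is optimal for every coalition in the cell $a$.
\end{proof}

\subsection{Scalar Inputs and a Scalar Output}

In actuator selection each agent usually owns a single column of the input matrix. Even this case is universal if ties between nested coalitions are excluded. The proof uses the classical fact that right half-plane zeros limit the performance of cheap control.

\begin{theorem}\label{th:scalar}
Let $\nu:2^N\to(0,\infty)$ satisfy $\nu(S)>\nu(T)$ whenever $S\subsetneq T$. Then $\nu=\nu_x$ for some plant with $r_1=\cdots=r_n=p=1$ and some initial state $x$.
\end{theorem}

\begin{proof}
Write $\nu=\nu^1+\nu^2$, where each $\nu^j$ is positive, strictly decreasing, and injective. A small generic perturbation of $\nu/2+\nu/2$ achieves this. Let $\mathcal B$ be a closed ball about $\nu^1$ in the maximum norm, of radius $\rho>0$ so small that all its elements are positive and rank the coalitions as $\nu^1$ does. We construct one plant and initial states $x(\xi)$, continuous in $\xi\in\mathcal B$, such that
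\begin{equation}\label{eq:approx}
\|\nu_{x(\xi)}-\xi-\nu^2\|_\infty\leq\rho\qquad\text{for all }\xi\in\mathcal B .
\end{equation}
This suffices. The continuous map $\xi\mapsto\xi+\nu-\nu_{x(\xi)}$ then sends $\mathcal B$ into itself, and at a Brouwer fixed point $\nu_{x(\xi)}=\nu$.

\emph{Step 1: encoding the values.} Fix $j\in\{1,2\}$, and list the coalitions as $S_1=N,\ldots,S_m=\emptyset$ in increasing order of $\nu^j$, where $m=2^n$. Set
\[
c^j(S_k)=2^k\quad(k<m),\qquad\mu^j(S)=\sum_{T\supseteq S}c^j(T)\quad(S\neq\emptyset),\qquad\mu^j(\emptyset)=2^m .
\]
Proper supersets come earlier in the list, so $2^k\leq\mu^j(S_k)<2^{k+1}$. Thus $\mu^j$ increases strictly along the list.

Let $\EE_\mu=\spn\{t^le^{-t}:0\leq l<\mu\}\subset L^2(0,\infty)$. Choose unit vectors $\psi_k^j\in\EE_{\mu^j(S_k)}$, with $\psi_k^j\perp\EE_{\mu^j(S_{k-1})}$ for $k>1$. For a positive function $\xi$ that ranks the coalitions as $\nu^j$ does, put
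\[
y^j_\xi=\sqrt{\xi(S_1)}\,\psi_1^j+\sum_{k=2}^m\sqrt{\xi(S_k)-\xi(S_{k-1})}\,\psi^j_k .
\]
For every $S$, the projection of $y^j_\xi$ onto $\EE_{\mu^j(S)}$ has squared norm $\xi(S)$.

\emph{Step 2: separating two time scales.} Let $D_\omega$ be the unitary dilation $(D_\omega y)(t)=\sqrt\omega\,y(\omega t)$. For $\xi\in\mathcal B$ define
\[
y_\xi=y^1_\xi+D_\omega y^2_{\nu^2},\qquad V_S^\omega=\EE_{\mu^1(S)}+D_\omega\EE_{\mu^2(S)} .
\]
As $\omega\to\infty$, $D_\omega$ tends weakly to zero, so the two finite-dimensional summands become orthogonal. The squared norm of the projection of $y_\xi$ onto $V^\omega_S$ therefore tends to $\xi(S)+\nu^2(S)$, uniformly on $\mathcal B$. Fix $\omega>1$ so that all errors are at most $\rho/3$. Note that $y_\xi\in V^\omega_\emptyset$.

\emph{Step 3: placing zeros.} For each nonempty $T$, choose a set $\Lambda_T$ of positive numbers, with $c^1(T)$ points near $1$ and $c^2(T)$ points near $\omega$. Take these sets pairwise disjoint. Put
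\[
\Lambda^i=\bigcup_{T\ni i}\Lambda_T,\qquad h_i(s)=\frac1{s+1}\prod_{\zeta\in\Lambda^i}\frac{s-\zeta}{s+\zeta}.
\]
The factor $1/(s+1)$ is outer and the product is a finite Blaschke product. So the closed range of the operator with transfer function $h_i$ consists of the functions whose Laplace transform vanishes on $\Lambda^i$ \citep{Hoffman62}. Its orthogonal complement is $\spn\{e^{-\zeta t}:\zeta\in\Lambda^i\}$.

Distinct exponentials are linearly independent. For $S\neq\emptyset$, the orthogonal complement of the sum of the ranges over $i\in S$ is thus
\[
V_S=\spn\Big\{e^{-\zeta t}:\zeta\in\bigcup_{T\supseteq S}\Lambda_T\Big\}.
\]
It involves $\mu^1(S)$ rates near $1$ and $\mu^2(S)$ rates near $\omega$. As the points approach $1$ and $\omega$, divided differences in $\zeta$ give a basis of $V_S$ that converges in $L^2$ to a basis of $V_S^\omega$. Hence the orthogonal projections converge in norm. Fix the points so that replacing $V_S^\omega$ by $V_S$ adds an error of at most $\rho/3$, for all $S\neq\emptyset$ and $\xi\in\mathcal B$.

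\emph{Step 4: making control cheap.} For $\gamma>0$, realize each $\gamma h_i$ by a stable system with zero initial state. Add an uncontrolled stable system whose space of free responses is $V^\omega_\emptyset$, started so that its response is $y_\xi$. Let the scalar output be the sum of all these outputs. The initial state $x(\xi)$ is continuous in $\xi$, and $\nu_{x(\xi)}(\emptyset)=\|y_\xi\|^2$.

For $S\neq\emptyset$, formula \eqref{eq:J} shows that, as $\gamma\to\infty$, the cost $\nu_{x(\xi)}(S)$ decreases to the squared norm of the projection of $y_\xi$ onto $V_S$. These are quadratic forms on the finite-dimensional space $V^\omega_\emptyset$, so the convergence is uniform on $\mathcal B$. A large $\gamma$ gives \eqref{eq:approx}.
\end{proof}

\begin{corollary}
For every TU game $v$ and every sufficiently large $c$, the game $S\mapsto v(S)+c|S|$ is the savings game of a plant with scalar inputs and a scalar output at some initial state.
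\end{corollary}

\begin{proof}
For large $c$ this game is strictly increasing. Subtract it from a large constant and apply Theorem~\ref{th:scalar}.
\end{proof}

In particular, a plant may have a strictly convex savings game at one state. When $n\geq2$, Corollary~\ref{c:rigid} shows that the same plant has no imputation at some other state.

\section{Conclusion}\label{s:end}

At one initial state, LQ activation games represent all TU games up to an additive game, and their cost functions are characterized by positivity, monotonicity, and \eqref{eq:ties}. Across initial states, the identity \eqref{eq:identity} ties these games together. It rules out state-independent stability of the savings game unless the agents are decoupled. For the withdrawal game, it provides a covariance under which an explicit core allocation exists for every plant.

\subsection*{Future research}
We have not determined the least state dimension needed in Theorem~\ref{th:char}, nor which ties between nested coalitions can occur with scalar inputs. Our results also leave open the network-driven games of \citet{Maestre14} and \citet{MP26}, in which the costs are certified by structured Lyapunov matrices instead of Riccati solutions.

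\begin{thebibliography}{99}

\bibitem[Anderson and Moore(1990)]{AM90}
B.~D.~O. Anderson and J.~B. Moore. \emph{Optimal Control: Linear Quadratic Methods}. Prentice Hall, 1990.

\bibitem[Ballotta et~al.(2026)]{Ballotta26}
L.~Ballotta, G.~Joseph, W.~Abbas, S.~M. Fosson, C.~R. Murthy, M.~Nagahara, A.~Olshevsky, K.~Poe, and R.~Vidal. Sparsity in control problems: Recent trends and open challenges. arXiv:2610.09787, 2026.

\bibitem[Bondareva(1963)]{Bondareva63}
O.~N. Bondareva. Some applications of linear programming methods to the theory of cooperative games. \emph{Problemy Kibernetiki}, 10:119--139, 1963.

\bibitem[Brise and G\"artner(2011)]{BG11}
Y.~Brise and B.~G\"artner. Clarkson's algorithm for violator spaces. \emph{Computational Geometry}, 44:70--81, 2011.

\bibitem[Chamon et~al.(2021)]{CPR21}
L.~F.~O. Chamon, G.~J. Pappas, and A.~Ribeiro. Approximate supermodularity of Kalman filter sensor selection. \emph{IEEE Transactions on Automatic Control}, 66:49--63, 2021.

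\bibitem[Cover and Van~Campenhout(1977)]{CVC77}
T.~M. Cover and J.~M. Van~Campenhout. On the possible orderings in the measurement selection problem. \emph{IEEE Transactions on Systems, Man, and Cybernetics}, 7:657--661, 1977.

\bibitem[Hoffman(1962)]{Hoffman62}
K.~Hoffman. \emph{Banach Spaces of Analytic Functions}. Prentice Hall, 1962.

\bibitem[Maestre et~al.(2014)]{Maestre14}
J.~M. Maestre, D.~Mu\~noz de~la Pe\~na, A.~Jim\'enez Losada, E.~Algaba, and E.~F. Camacho. A coalitional control scheme with applications to cooperative game theory. \emph{Optimal Control Applications and Methods}, 35:592--608, 2014.

\bibitem[Mart\'inez-Ant\'on and Puerto(2026)]{MP26}
M.~Mart\'inez-Ant\'on and J.~Puerto. Cooperation in conic programming with applications to control, production, and portfolio. arXiv:2607.04499, 2026.

\bibitem[Olshevsky(2018)]{Olshevsky18}
A.~Olshevsky. On (non)supermodularity of average control energy. \emph{IEEE Transactions on Control of Network Systems}, 5:1177--1181, 2018.

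\bibitem[Owen(1975)]{Owen75}
G.~Owen. On the core of linear production games. \emph{Mathematical Programming}, 9:358--370, 1975.

\bibitem[Shapley(1967)]{Shapley67}
L.~S. Shapley. On balanced sets and cores. \emph{Naval Research Logistics Quarterly}, 14:453--460, 1967.

\bibitem[Shapley(1971)]{Shapley71}
L.~S. Shapley. Cores of convex games. \emph{International Journal of Game Theory}, 1:11--26, 1971.

\bibitem[Sharir and Welzl(1992)]{SW92}
M.~Sharir and E.~Welzl. A combinatorial bound for linear programming and related problems. In \emph{STACS 92}, pages 569--579. Springer, 1992.

\bibitem[Summers(2016)]{Summers16}
T.~Summers. Actuator placement in networks using optimal control performance metrics. In \emph{IEEE Conference on Decision and Control}, pages 2703--2708, 2016.

\bibitem[Van~Campenhout(1980)]{VC80}
J.~M. Van~Campenhout. The arbitrary relation between probability of error and measurement subset. \emph{Journal of the American Statistical Association}, 75:104--109, 1980.

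\bibitem[Ye et~al.(2021)]{YWRS21}
L.~Ye, N.~Woodford, S.~Roy, and S.~Sundaram. On the complexity and approximability of optimal sensor selection and attack for Kalman filtering. \emph{IEEE Transactions on Automatic Control}, 66:2146--2161, 2021.

\bibitem[Zhang et~al.(2017)]{ZAS17}
H.~Zhang, R.~Ayoub, and S.~Sundaram. Sensor selection for Kalman filtering of linear dynamical systems: Complexity, limitations and greedy algorithms. \emph{Automatica}, 78:202--210, 2017.

\end{thebibliography}

\end{document}
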